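\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Minimax rates and the threshold for Pinsker's bound\\ in a semi-Markov regression from discrete data}
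\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic Sobolev signal is observed at discrete times in a given semi-Markov noise with Gaussian jumps. We find the exponent of the minimax risk throughout the transition from sparse to dense jumps. There is an explicit critical intensity. Above it the minimax risk is given by Pinsker's formula, constant included, even when the data contain polynomially many noise-free observations. Below it the risk is smaller by a power of the duration and passes through several new rates. The memory of the noise adds a further rate, and can move the threshold, only if the waiting times have no exponential moment. One procedure, which uses neither the smoothness nor the law of the waiting times, attains all the exponents and Pinsker's constant.
\end{abstract}

\section{Introduction}\label{sec:In}

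We study the continuous time regression model
\begin{equation}\label{model}
 dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n,
\end{equation}
in which $S$ is an unknown $1$-periodic function and $\xi$ is a semi-Markov impulse noise. The noise jumps by independent centred amounts at the epochs of a renewal process and is constant between them. The function $S$ has to be estimated from the discrete data
\begin{equation}\label{data}
 (y_{i/p})_{0\le i\le np},
\end{equation}
where $p$ is the number of observations per period.

For white noise, Pinsker \cite{Pi} proved that the minimax quadratic risk over the Sobolev ball $W^k_r$ is asymptotically $r_k^*\,n^{-2k/(2k+1)}$, with an explicit constant $r_k^*$. Konev and Pergamenshchikov \cite{KP12,KP15} carried this theory over to Ornstein--Uhlenbeck noises with jumps. Barbu, Beltaief and Pergamenshchikov \cite{BBP16,BBP} then introduced the semi-Markov noise, in order to have a model whose dependence persists. For $p\ge n^{5/6}$ they constructed in \cite{BBP} a model selection procedure that attains Pinsker's bound for the robust risk, that is, for the maximal risk over a family of noises. The matching lower bound comes from the Brownian motion, which belongs to that family. So the two questions behind the model are left open. How well can $S$ be estimated in the semi-Markov noise itself? Does the memory of the noise change the answer?

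We answer both questions for Gaussian jumps and waiting times with tails of Weibull type. We take one noise distribution for each $n$ and consider the risks
\begin{equation}\label{risk}
 \cR_n(\check S,S)=\E_S\|\check S-S\|^2,\qquad
 \cR_n^*(k,r)=\inf_{\check S}\sup_{S\in W^k_r}\cR_n(\check S,S).
\end{equation}
Here $\|\cdot\|$ is the norm of $L_2[0,1]$. The infimum is over all estimators based on \eqref{data}, including those that use $k$, $r$ and the noise distribution.

The relevant parameter is the mean number $\mu$ of jumps between two observations. When $\mu$ is large, each increment of the noise is nearly Gaussian. However, a few sampling intervals contain no jump, and they give exact local averages of $S$ at unknown places. For example, take compound Poisson noise, $p=n$, $k=2$ and $\mu=c\ln n$. Theorem~\ref{th:rate} gives $\cR_n^*(2,r)=n^{-e+o(1)}$ with the following exponent $e$.
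\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c|c}
$c$ & $(0,1]$ & $[1,\frac75]$ & $[\frac75,\frac{35}{24}]$ & $[\frac{35}{24},\frac32]$ & $[\frac32,\infty)$\\ \hline
$e$ & $4$ & $8-4c$ & $36-24c$ & $8-\frac{24}{5}c$ & $\frac45$
\end{tabular}
\end{center}
For $c>3/2$ the minimax constant is exactly Pinsker's. This is so although, for $c<2$, about $n^{2-c}$ observations are free of noise, and signals that differ by an arbitrarily small constant can be told apart with probability tending to one.

For this reason the lower bounds cannot be derived from a Gaussian approximation of the experiment. We use two constructions instead. First, we fill long waiting times with renewal bridges, so that the intervals without jumps look like the others. Second, we add to the signal a small multiscale Gaussian function, which prevents the exact observations from lining up. A moment of order $1/k$ of the likelihood ratio then shows that these observations carry a negligible amount of information.

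Duval and Hoffmann \cite{DH} followed a parametric compound Poisson experiment through all sampling scales. Drift estimation by the removal of jumps that are sparse enough to be located is treated by Gloter, Loukianova and Mai \cite{GLM}. Compton and Schramm \cite{CS} study linear regression with an unknown subset of noiseless responses; there exact recovery is possible as soon as the size of the subset exceeds the dimension. The closest nonparametric work is that of Arias-Castro, Donoho and Huo \cite{ADH}. They detect a curve of H\"older smoothness $\alpha$ among $m$ uniform points when it carries of order $m^{1/(1+\alpha)}$ of them, and they leave estimation aside. We borrow from them the idea of counting points in thin strips.

Several other tools have known sources. Lower bounds through the overlap of two independent hidden paths are used in \cite{ACHZ}, and bounds on estimation through the divergence from a null model in \cite{RXZ}. Fractional moments are standard for disordered pinning models \cite{DGLT}. The property of the added Gaussian function that we need is a form of local nondeterminism \cite{Be}.

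Section~\ref{sec:Cn} gives the conditions and Section~\ref{sec:Es} the procedure. The results are stated in Section~\ref{sec:Mr}. Section~\ref{sec:Pm} contains the renewal properties of the model, and Section~\ref{sec:Pr} the proofs of the results. Three auxiliary lemmas are proved in the Appendix.

\section{Main conditions}\label{sec:Cn}

Let $(\tau_l)_{l\ge1}$ be i.i.d.\ positive random variables with a fixed density $g$ and $\E\tau_1=1$. We call $T_l=\tau_1+\dots+\tau_l$ the \emph{epochs}. Let $(Y_l)_{l\ge1}$ be i.i.d.\ $\mathcal N(0,1)$ variables independent of the epochs. The noise is
\begin{equation}\label{noise}
 \xi_t=\lambda^{-1/2}\sum_{l\ge1}Y_l\,\one_{\{T_l\le\lambda t\}},
\end{equation}
where $\lambda$ is the jump intensity. In the notation of \cite{BBP} this is the purely semi-Markov case $\varrho_1=\varrho_2=0$, with variance proxy $\sigma_Q=1$. Both $p$ and $\lambda$ depend on $n$, and we put
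\[
 N=np,\qquad \mu=\lambda/p .
\]
We use the following conditions.

\medskip
$\bH_1$) \emph{The density $g$ belongs to $L_s(0,\infty)$ for some $s>1$.}

\medskip
$\bH_2$) \emph{For large $x$ one has $g(x)=e^{-V(x)}$, where $V$ is positive and regularly varying with index $\beta>0$, that is, $V(tx)/V(x)\to t^\beta$ as $x\to\infty$ for all $t>0$.}

\medskip
$\bH_3$) \emph{As $n\to\infty$, one has $\mu\to\infty$,}
\[
 \frac{\ln p}{\ln n}\to a\in[5/6,\infty)\qquad\mbox{\emph{and}}\qquad
 \frac{V(\mu)}{\ln n}\to c\in(0,\infty).
\]

\noindent\textbf{Examples.} After scaling to mean one, the exponential, gamma and $\chi^2$ laws, and the truncated Mittag-Leffler law of \cite{BBP}, satisfy $\bH_1$) and $\bH_2$) with $\beta=1$. The Weibull law with shape parameter $\beta$ satisfies them for every $\beta>0$.

\begin{remark}
The bound $a\ge5/6$ corresponds to the frequency condition of \cite{BBP}. The exponential moment required there forces $\beta\ge1$. By $\bH_2$) and $\bH_3$), $\mu=(\ln n)^{1/\beta+o(1)}$.
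\end{remark}

For $1\le i\le N$, the \emph{cell} $i$ is the interval $D_i=((i-1)\mu,i\mu]$. Let $\nu_i$ be the number of epochs in it. The cell is \emph{empty} if $\nu_i=0$. Its \emph{phase} is the number $j(i)\in\{1,\dots,p\}$ congruent to $i$ modulo $p$. For a periodic function $f$ put $\bar f_i=p\int_{(i-1)/p}^{i/p}f$, and let $\bar f$ be the corresponding step function. The data are equivalent to
\begin{equation}\label{X}
 X_i=p\,(y_{i/p}-y_{(i-1)/p})=\bar S_i+\sqrt{v_i}\,\zeta_i,\qquad v_i=p\nu_i/\mu,
\end{equation}
where the $\zeta_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the epochs.

A \emph{block} is an interval $J=((j'-1)/p,\,j''/p]\subset(0,1]$ with integers $j'\le j''$. Its length is $|J|$ and its phases are $j',\dots,j''$. We write $i\in J$ if $j(i)$ is a phase of $J$. There are $N|J|$ such cells.

For an integer $k\ge1$ and $r>0$, the ball $W^k_r$ consists of the $1$-periodic functions $f$ with $f^{(k-1)}$ absolutely continuous and $\sum_{i=0}^k\|f^{(i)}\|^2\le r$. In the trigonometric basis $\phi_1=1$, $\phi_{2l}=\sqrt2\cos2\pi lt$, $\phi_{2l+1}=\sqrt2\sin2\pi lt$, it is the ellipsoid
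\[
 \sum_{l\ge1}\alpha_l\theta_l^2\le r,\qquad \alpha_l=\sum_{i=0}^k(2\pi\lfloor l/2\rfloor)^{2i}.
\]

\section{Estimation procedure}\label{sec:Es}

Put
\[
 \Lambda=e^{\sqrt{\ln n}},\qquad k_n=\lceil\ln n\rceil,\qquad \ve_n=1/\ln\ln n .
\]
Thus $\Lambda=n^{o(1)}$, and $\Lambda$ eventually exceeds every power of $\ln n$ and of $\mu$.

We start from a blockwise Stein estimator, as in \cite{EP,CT}. Let $\wt X$ be the step function equal to $n^{-1}\sum_{j(i)=j}X_i$ on $((j-1)/p,j/p]$, and let $\wh\theta_l=\int_0^1\wt X\phi_l$. Put $m_0=\lceil\Lambda\rceil$, $m_{s+1}=\lceil(1+1/\ln n)m_s\rceil$ and $G_s=\{l:m_s<l\le m_{s+1}\}$. Define
\begin{equation}\label{pilot}
 \wt S=\sum_{l\le m_0}\wh\theta_l\phi_l+\sum_{s:\,m_s\le\sqrt n}
 \Big(1-\frac{(1+\ve_n)|G_s|}{n\sum_{l\in G_s}\wh\theta_l^{\,2}}\Big)_+\sum_{l\in G_s}\wh\theta_l\phi_l .
\end{equation}

Next we describe the functions whose residuals look like the noise. We call $f$ \emph{admissible} if the residuals $R_i=X_i-\bar f_i$ pass the following tests, the first three of them on every block $J$.
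\begin{itemize}
\item[(T1)] $\big|\sum_{i\in J}R_i\big|\le N\Lambda\sqrt{|J|/n}$.
\item[(T2)] For each polynomial $P$ of degree less than $k_n$, at most $\Lambda$ cells $i\in J$ satisfy
\[
 R_i\ne0,\qquad |R_i-P(j(i))|\le w_J:=(\Lambda n\sqrt p\,|J|)^{-1}.
\]
\item[(T3)] At most $\Lambda$ cells $i\in J$, $i<N$, satisfy
\[
 R_iR_{i+1}\ne0,\qquad |R_i|\le\Lambda^2n^{-1/4},\qquad |R_{i+1}-R_i|\le(\Lambda^3n^{3/4}|J|)^{-1}.
\]
\item[(T4)] No two cells of the same phase have equal nonzero residuals.
\end{itemize}
Test (T1) is the multiscale constraint of \cite{Ne,DK}. The other three force $f$ to fit the empty cells wherever these can be recognised.

Let $\cC_m$ be the closed convex hull in $L_2[0,1]$ of the admissible functions in $W^m_\Lambda$. These sets decrease with $m$. Put $f_0=\wt S$. For $m=1,\dots,k_n$ in turn, let $f_m$ be the projection of $f_{m-1}$ on $\cC_m$. We accept this step if
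\begin{equation}\label{accept}
 \cC_m\ne\emptyset\qquad\mbox{and}\qquad\|f_m-f_{m-1}\|\le\Lambda\,n^{-m/(2m+1)},
\end{equation}
and otherwise we stop. This rule is in the spirit of Lepski's method \cite{Le}. The estimator $\wh S_*$ is the last accepted $f_m$, and $\wh S_*=0$ if no step is accepted. It depends only on $n$, $p$ and the data, and $\|\wh S_*\|^2\le\Lambda$. The tests define a semialgebraic set of residual vectors, so $\wh S_*$ is measurable with respect to the completed $\sigma$-field of the data.

\section{Main results}\label{sec:Mr}

\subsection{Minimax rates}

Define
\begin{equation}\label{kappa}
 \kappa_1=1+a-c,\qquad \kappa_2=1+a-2^\beta c,\qquad \kappa_3=2+a-2c,
\end{equation}
\begin{equation}\label{b}
 b=\max\big\{0,\ \min\big(\kappa_1,\ (2k+2)\kappa_1-2-a\big)\big\},
\end{equation}
and
\begin{equation}\label{gamma}
 \gamma=\min\Big\{a,\ \max\Big(\frac{1+b}{2k+1},\ b,\ \kappa_2,\ \kappa_3\Big)\Big\}.
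\end{equation}

\begin{theorem}\label{th:rate}
Under Conditions $\bH_1$)--$\bH_3$), for all $k\ge1$ and $r>0$,
\[
 \cR_n^*(k,r)=n^{-2k\gamma+o(1)}\qquad\mbox{and}\qquad
 \sup_{S\in W^k_r}\cR_n(\wh S_*,S)=n^{-2k\gamma+o(1)} .
\]
\end{theorem}

\begin{remark}
There are about $n^{\kappa_1}$ empty cells and $n^{\kappa_2}$ pairs of adjacent empty cells. About $n^{\kappa_3}$ pairs of empty cells share a phase. Pairs of either kind can be recognised, which explains $\kappa_2$ and $\kappa_3$ in \eqref{gamma}. Single empty cells can be recognised only where the signal is smooth enough. A function in $W^k_r$ can conceal or avoid them on a set of length $n^{-b}$, by spending its whole norm there. The remaining risk is that of the white noise problem on this set. This gives the first two terms of the maximum.
\end{remark}

\subsection{Asymptotic efficiency}

Pinsker's constant is
\[
 r_k^*=\big((2k+1)r\big)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)} .
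\]
Define the critical value
\begin{equation}\label{cstar}
 c_*=\max\Big\{1+a-\frac{2+a}{2k+2},\ \ 2^{-\beta}\Big(a+\frac{2k}{2k+1}\Big),\ \ \frac12\Big(1+a+\frac{2k}{2k+1}\Big)\Big\}.
\end{equation}
The inequality $c>c_*$ is equivalent to
\begin{equation}\label{sub}
 (2k+2)\kappa_1<2+a\qquad\mbox{and}\qquad\max(\kappa_2,\kappa_3)<\frac1{2k+1}.
\end{equation}
If $c<c_*$, then $\gamma>1/(2k+1)$.

\begin{theorem}\label{th:low}
Under Conditions $\bH_1$)--$\bH_3$), if $c>c_*$, then
\[
 \liminf_{n\to\infty}n^{2k/(2k+1)}\,\cR_n^*(k,r)\ge r_k^* .
\]
\end{theorem}

\begin{theorem}\label{th:up}
Under Conditions $\bH_1$)--$\bH_3$), for all $k\ge1$ and $r>0$,
\[
 \limsup_{n\to\infty}n^{2k/(2k+1)}\sup_{S\in W^k_r}\cR_n(\wh S_*,S)\le r_k^* .
\]
\end{theorem}

The three theorems give the following dichotomy.

\begin{corollary}
Under Conditions $\bH_1$)--$\bH_3$),
\[
 \lim_{n\to\infty}n^{2k/(2k+1)}\,\cR_n^*(k,r)=
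 \begin{cases}r_k^*,&c>c_*,\\ 0,&c<c_*.\end{cases}
\]
In the second case the convergence is polynomially fast. The same holds for the maximal risk of $\wh S_*$.
\end{corollary}

\begin{remark}
If $\beta\ge1$, then $\kappa_2<\kappa_3$, so $\gamma$ and $c_*$ are the same as for compound Poisson noise. Hence, under the moment condition of \cite{BBP}, the law of the waiting times acts only through $c$. For smaller $\beta$ the memory can matter. For $k=2$ and $a=1$, for instance, $c_*=\max(3/2,\,2^{-\beta}\cdot9/5)$, which exceeds the Poisson value exactly when $2^\beta<6/5$.
\end{remark}

\begin{remark}
One always has $c_*<1+a$. For $c<1+a$ an empty cell exists with probability tending to one, by Proposition~\ref{pr:many} below. Then $S$ and $S+t_n$ can be distinguished consistently for any constants $t_n\ne0$, by checking whether $X_i=\bar S_i$ for some $i$. So for $c_*<c<1+a$ Pinsker's bound is exact in an experiment that is not asymptotically equivalent to the white noise model.
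\end{remark}

\begin{remark}
For $c\le c_*$ we determine the risk only up to a factor $n^{o(1)}$. The fast rates use the absence of a Brownian part in \eqref{noise}, and the proofs use the Gaussian law of the jumps. We do not claim that $\wh S_*$ can be computed in polynomial time.
\end{remark}

\section{Properties of the regression model}\label{sec:Pm}

From now on $\bH_1$)--$\bH_3$) are in force, $n$ is large, and $C$ denotes constants that do not depend on $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$.

Put $T_0=0$, $U(x)=\sum_{l\ge0}\P(T_l\le x)$ and $u=\sum_{l\ge1}g^{*l}$. We use two classical results for renewal processes with mean waiting time one. Lorden's inequality \cite{Lo} gives $U(x)\le x+\E\tau_1^2$. Smith's renewal density theorem \cite{Sm} states that $u(x)\to1$ as $x\to\infty$, provided that $g(x)\to0$ and $g\in L_s$ for some $s>1$. Also, by the strong Markov property, the conditional mean number of epochs in an interval of length $x$, given the epochs before it, is at most $U(x)$.

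Regular variation is locally uniform in $t$, and $\inf_{x'\ge x}V(x')\sim V(x)$; see \cite[Section 1.5]{BGT}. Hence $\tau_1$ has all moments and, for $s=1,2$,
\begin{equation}\label{tails}
 \bar g:=\sup_{x\ge\mu}g(x)=n^{-c+o(1)},\quad
 \E\,\tau_1\one_{\{\tau_1>s\mu\}}=n^{-cs^\beta+o(1)},\quad
 \P(\tau_1>s\mu+1)=n^{-cs^\beta+o(1)} .
\end{equation}
For $x\ge0$ and $t\ge1$, a decomposition according to the last $T_l\le x$ gives
\begin{equation}\label{gap}
 \P\big(\mbox{no epoch in }(x,x+t]\big)\le U(1)\sum_{m\ge0}\P(\tau_1>t+m)\le U(1)\,\E\,\tau_1\one_{\{\tau_1>t\}} .
\end{equation}
We also use the standard bounds
\begin{equation}\label{sums}
 \P(T_m\le x)\le e^x(\E e^{-\tau_1})^m,\qquad \E|T_m-m|^{2s}\le C_s\,m^s\quad(s\ge1).
\end{equation}

\subsection{Jump counts and empty cells}

Put $\rho_j=(n\mu)^{-1}\sum_{j(i)=j}\nu_i$.

\begin{proposition}\label{pr:counts}
\emph{(i)} W.o.p., $\max_i\nu_i\le\Lambda/3$, and no waiting time that starts in $[0,N\mu]$ exceeds $\Lambda$.

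\emph{(ii)} W.o.p., $\max_j\rho_j\le1+C/\mu$ and $p^{-1}\sum_j|\rho_j-1|\le C/\mu$.

\emph{(iii)} $\max_i\E\big[\mu/\max(\nu_i,1)\big]\le1+o(1)$.
\end{proposition}

\begin{proof}
(i) For integer $m$ we have $\P(\nu_i>m)\le\P(T_m\le\mu)$, and \eqref{sums} applies. The mean number of waiting times in question is $U(N\mu)\P(\tau_1>\Lambda)$, and $\P(\tau_1>\Lambda)\le\exp(-\Lambda^{\beta/2})$.

(ii) Apply Azuma's inequality to the $n$ variables $\min(\nu_i,\Lambda)$ of phase $j$, whose conditional means are at most $U(\mu)$. Together with (i), it gives $n\mu\rho_j\le nU(\mu)+n^{2/3}$ w.o.p. Lorden's inequality now yields the first bound. By \eqref{sums}, w.o.p.\ $T_m\le N\mu$ for $m=\lceil N\mu-N\rceil$. So $p^{-1}\sum_j\rho_j\ge1-1/\mu$, and the second bound follows from the first.

(iii) Fix a small $\ve>0$ and let $m=\lfloor(1-2\ve)\mu\rfloor$. Suppose that $\nu_i\le m$. Then either the initial part of $D_i$ of length $\ve\mu$ contains no epoch, or the $m$ waiting times after the first epoch of $D_i$ have sum larger than $(1-\ve)\mu$. By \eqref{gap} and \eqref{sums}, this has probability $O(\mu^{-2})$. So the expectation is at most $(1-2\ve)^{-1}+O(1/\mu)$.
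\end{proof}

A phase has \emph{type 1} if it is the phase of an empty cell. It has \emph{type 2} if it is the phase of a cell $i$ such that $i$ and $i+1$ are empty. It has \emph{type 3} if it is the phase of two different empty cells.

\begin{proposition}\label{pr:many}
Let $s\in\{1,2,3\}$ and $0<x<\min(a,\kappa_s)$. W.o.p., every block of length at least $n^{-x}$ has at least $3\Lambda$ phases of type $s$, no two of which are adjacent and none of which is its last phase.
\end{proposition}

\begin{proof}
Fix a block and put $m=4\lceil\Lambda\rceil$. Select $n^{a-x+o(1)}$ of its phases, at distance at least $m$ from each other and from its ends. List the cells with these phases as $i_1<i_2<\cdots$. Put $s'=2$ if $s=2$, and $s'=1$ otherwise.

Let $\sigma_t$ be the first epoch after $(i_t-m+1)\mu$. Set $I_t=1$ if $\sigma_t>(i_t-m/2)\mu$, or if the $s'$ cells starting with $i_t$ are empty. Set $I_t=0$ otherwise. Then $I_1,\dots,I_{t-1}$ are determined by the epochs up to $\sigma_t$.

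Condition on these epochs and suppose that $\sigma_t\le(i_t-m/2)\mu$. We have $I_t=1$ if an epoch in $((i_t-1)\mu-1,(i_t-1)\mu]$ is followed by a waiting time longer than $s'\mu+1$. At most one epoch can have this property. So, by the renewal density theorem, the conditional probability is at least
\[
 q_0=\tfrac12\P(\tau_1>s'\mu+1).
\]
Hence $(I_t)$ dominates an i.i.d.\ Bernoulli$(q_0)$ sequence. By Proposition~\ref{pr:counts}(i), w.o.p.\ the inequality $\sigma_t>(i_t-m/2)\mu$ holds for no $t$.

In the Bernoulli sequence, each selected phase has $n$ trials. It has a success with probability at least $C^{-1}\min(1,nq_0)$, and two successes with probability at least $C^{-1}\min(1,nq_0)^2$. The number of selected phases with the required successes is therefore binomial, with mean at least $n^{\min(a,\kappa_s)-x+o(1)}$ by \eqref{tails}. Chernoff's inequality and a union bound over the at most $p^2$ blocks finish the proof.
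\end{proof}

An empty cell $i$ is \emph{isolated} if $1<i<N$, the cells $i\pm1$ are not empty, and no other empty cell has the same phase.

\begin{proposition}\label{pr:few}
For any block $J$, the mean number of empty cells $i\in J$ is at most $|J|\,n^{\kappa_1+o(1)}$. The mean number of those that are not isolated is at most $2+|J|\,n^{\max(\kappa_2,\kappa_3)+o(1)}$.
\end{proposition}

\begin{proof}
By \eqref{tails} and \eqref{gap}, a given cell is empty with probability at most $n^{-c+o(1)}$. Two given adjacent cells are empty with probability at most $n^{-2^\beta c+o(1)}$. Now consider the event that two given cells are empty and there is an epoch between them. By the strong Markov property at the first epoch after the earlier cell, its probability is at most $n^{-2c+o(1)}$. It remains to note that $J$ has $np|J|$ cells and at most $n^2p|J|$ ordered pairs of cells of equal phase.
\end{proof}

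\subsection{Concealing the isolated cells}\label{sec:hide}

Fix $k\ge1$, $0<x<a$ and $z\ge0$. Let $\ell\le1$ be a multiple of $1/p$, and assume that
\begin{equation}\label{scales}
 \Delta=n^{-x},\qquad \ell=n^{-z+o(1)},\qquad d:=\ell/\Delta\to\infty,\qquad n\Delta^{2k}=O(d).
\end{equation}
Let $\cT$ be the set of epochs in $(0,N\mu]$, and let $H$ be the set of isolated cells with phase at most $p\ell$. Each $i\in H$ lies between two consecutive epochs $s\in D_{i-1}$ and $t\in D_{i+1}$. We call $(s,t)$ a \emph{hidden gap}.

Independently for each hidden gap, we insert points $s<x_1<\dots<x_m<t$, at least one of which lies in $D_i$. Their number and positions are drawn with the density
\[
 g(x_1-s)\,g(x_2-x_1)\cdots g(t-x_m)\,/\,u_i(s,t),
\]
where $u_i(s,t)$ is the normalising constant. All chains from $s$ to $t$ have total mass $u(t-s)$. A chain that misses $D_i$ crosses it in one step longer than $\mu$. Therefore
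\begin{equation}\label{bridge}
 u_i(s,t)\ge u(t-s)-\bar g\,U(\mu)^2\ge1/2 .
\end{equation}
Let $\cT'$ be the resulting set of points. Denote its counts by $\nu_i'\ge\nu_i$, and put $v_i'=p\nu_i'/\mu$ and $\Omega'=\{\max_i\nu_i'\le\Lambda\}$. The next result shows that $\cT'$ reveals little about $H$.

\begin{proposition}\label{pr:fill}
One has $\P(\Omega')\to1$. On $\Omega'$, for every set $B$ of cells,
\begin{equation}\label{spread}
 \P(B\subset H\mid\cT')\le q^{|B|},\qquad q:=2\bar g\Lambda^2=n^{-c+o(1)} .
\end{equation}
\end{proposition}

\begin{proof}
A hidden gap has length $t-s\in(\mu,3\mu)$. By \eqref{bridge}, it receives $m$ points with probability at most $2g^{*(m+1)}(t-s)$. So the mean number of gaps that receive more than $\Lambda/3$ points is at most
\[
 2\bar g\,U(N\mu)\sum_{m>\Lambda/3}\P(T_m\le3\mu),
\]
which tends to zero by \eqref{sums}. A cell meets at most two hidden gaps, so Proposition~\ref{pr:counts}(i) gives $\P(\Omega')\to1$.

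With respect to Lebesgue measure on ordered tuples, $\cT=\{t_1<\dots<t_m\}$ has the density
\[
 \pi(\cT)=\P(\tau_1>N\mu-t_m)\prod_{l=1}^mg(t_l-t_{l-1}),\qquad t_0=0 .
\]
Let $\cG$ be the set of hidden gaps, regarded as a set of pairs of points of $\cT'$. The pair $(\cT',\cG)$ is obtained from $\cT$ and the inserted points by a permutation of coordinates. So its density is
\[
 \pi(\cT')\prod_{(s,t)\in\cG}\frac{g(t-s)}{u_i(s,t)}
\]
on the set of $\cG$ that are \emph{possible} for $\cT'$. This means that erasing the points inside the gaps of $\cG$ leaves a configuration whose set of hidden gaps is exactly $\cG$, and that $\cT'$ has a point in the middle cell of each of these gaps.

A subset of a possible set is possible. Indeed, an isolated cell has no empty neighbour and no empty cell of the same phase. So filling its gap does not change which of the other empty cells are isolated, nor the endpoints of their gaps.

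Each factor of the last product is at most $2\bar g$. Comparing $\cG$ with $\cG\setminus\cG_0$, we get $\P(\cG_0\subset\cG\mid\cT')\le(2\bar g)^{|\cG_0|}$ for every set $\cG_0$ of pairs. On $\Omega'$ there are at most $\Lambda^2$ choices for the endpoints of a gap around a given cell. This proves \eqref{spread}.
\end{proof}

Now we define the Gaussian function that will be added to the signal. Fix $\psi\in C^\infty(\mathbb R)$ with $\one_{[-1,1]}\le\psi\le\one_{[-2,2]}$. For the dyadic integers $m=1,2,4,\dots$ not exceeding $p\Delta$, put $\delta_m=m/(8p)$. Let $\psi_{m,l}$ be the $1$-periodisation of $\psi(t/\delta_m-l)$. Set
\begin{equation}\label{mask}
 Z=A\sum_m\delta_m^k\sum_{0\le l\le\ell/\delta_m+1}\zeta_{m,l}\,\psi_{m,l},\qquad A=\frac1{\sqrt\ell\,\ln n},
\end{equation}
where the $\zeta_{m,l}$ are i.i.d.\ $\mathcal N(0,1)$ and independent of everything else. Let $\Q$ and $\Q_0$ be the conditional laws, given $\cT'$, of the following two random vectors $\Xi\in\mathbb R^N$:
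\begin{equation}\label{laws}
 \Q:\ \ \Xi_i=\bar Z_i+\sqrt{v_i}\,\zeta_i,\qquad\qquad
 \Q_0:\ \ \Xi_i=\bar Z_i\one_{\{\nu_i'=0\}}+\sqrt{v_i'}\,\zeta_i .
\end{equation}
Under $\Q_0$ the cells of $H$ are noisy like the others. We write $\K$ for the Kullback--Leibler divergence. The following estimate is the main step in the lower bounds.

\begin{proposition}\label{pr:KL}
Assume \eqref{scales} and
\begin{equation}\label{hidecond}
 x>\max(\kappa_2,\kappa_3),\qquad z>(2k+2)\kappa_1-2-a .
\end{equation}
Then $\E\,\K(\Q,\Q_0)\one_{\Omega'}=o(d)$.
\end{proposition}

It leads to the Bayes lower bound of the white noise model.

\begin{proposition}\label{pr:bayes}
Assume \eqref{scales}, and assume either \eqref{hidecond} or $x>\kappa_1$. Let $\Theta=\sum_l\theta_le_l$ be a sum of $O(d)$ terms, where the $e_l$ are smooth periodic orthonormal functions vanishing on $(\ell,1]$, and the $\theta_l$ are independent $\mathcal N(0,s_l)$ variables with $0<s_l\le C\Delta^{2k}/d$. If $\P(\Theta\in W^k_{r'})\to1$ for some $r'<r$, then
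\[
 \cR_n^*(k,r)\ge\sum_l\frac{s_l}{1+ns_l}-o(\Delta^{2k}).
\]
\end{proposition}

\subsection{Properties of the procedure}

The upper bounds rest on the next two statements. In both, $k$, $r$ and $\ve>0$ are fixed, and the probability bound is uniform in $S\in W^k_r$.

\begin{proposition}\label{pr:pilot}
W.o.p., $\|\wt S-S\|^2\le(r_k^*+\ve)\,n^{-2k/(2k+1)}$.
\end{proposition}

\begin{proposition}\label{pr:diam}
W.o.p., $S\in\cC_k$ and $\|f-S\|^2\le n^{-2k\gamma+\ve}$ for all $f\in\cC_k$.
\end{proposition}

\section{Proofs}\label{sec:Pr}

We use Pinsker's bandwidth
\begin{equation}\label{omega}
 \omega_n=\Big(\frac{(k+1)(2k+1)\,rn}{\pi^{2k}k}\Big)^{1/(2k+1)},\qquad\mbox{for which}\qquad
 \frac{k\,\omega_n}{(k+1)\,n}=r_k^*\,n^{-2k/(2k+1)} .
\end{equation}
We also use the Donsker--Varadhan inequality: for probability measures $Q$, $Q'$ and a measurable function $F$,
\begin{equation}\label{DV}
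 \E_QF\le\K(Q,Q')+\ln\E_{Q'}e^F .
\end{equation}

\subsection{Proof of Proposition~\ref{pr:KL}}

Fix $\cT'$ such that $\Omega'$ holds. Let $O=\{i:\nu_i'=0\}$, and let $M$ be the number of cells of $O$ with phase at most $p\ell$. These $M$ cells are empty and not isolated. So Proposition~\ref{pr:few} and \eqref{hidecond} give
\begin{equation}\label{M}
 \E M=o(d).
\end{equation}
We introduce an intermediate law. Let $\Q_1$ be the conditional law, given $\cT'$, of
\[
 \Xi_i=\bar Z_i\one_{\{\nu_i=0\}}+\sqrt{v_i}\,\zeta_i .
\]

\medskip\noindent\emph{Step 1. The likelihood ratio.}
Call a set $B$ of cells \emph{proper} if its phases are distinct, are at most $p\ell$, and are not phases of cells of $O$. All subsets of $H$ are proper. For a proper $B$, let $f_B(\cdot\mid\cdot)$ be the conditional density of $\bar Z_B=(\bar Z_i)_{i\in B}$ given $\bar Z_O$. It exists by Lemma~\ref{le:mask}. Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and put
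\[
 F_B=\frac{f_B(\Xi_B\mid\Xi_O)}{\prod_{i\in B}\varphi_{v_i'}(\Xi_i)},\qquad \Phi(B)=\E_{\Q_0}F_B^2 ,
\]
with $F_\emptyset=1$. Let $\partial H$ be the set of neighbours of the cells of $H$. Given the hidden gaps $\cG$, the law of $\Xi$ under $\Q_1$ has the $\Q_0$-density
\[
 L_\cG=F_H\prod_{i\in\partial H}\frac{\varphi_{v_i}(\Xi_i)}{\varphi_{v_i'}(\Xi_i)} .
\]
Hence $L:=d\Q_1/d\Q_0=\E_\cG L_\cG$, where $\E_\cG$ is the average over $\cG$ given $\cT'$. For $i\in\partial H$ we have $1\le\nu_i\le\nu_i'\le\Lambda$, so each factor of the last product is at most $\sqrt\Lambda$.

\medskip\noindent\emph{Step 2. Two copies.}
Let $\cG'$ be a conditionally independent copy of $\cG$, with set of cells $H'$. Let $H^+$ be the set of cells within distance $2$ of $H$. The sets $H\cup\partial H$ and $H'\cup\partial H'$ have at most $3|H'\cap H^+|$ common cells.

In $L_\cG L_{\cG'}$, replace each factor $\varphi_{v_i}/\varphi_{v_i'}$ that belongs to a common cell by $\sqrt\Lambda$. Under $\Q_0$ the coordinates outside $O$ are independent of each other and of $\Xi_O$. So the remaining factors of this kind integrate to one. Integrating out the coordinates in $H\setminus H'$ and in $H'\setminus H$ turns both $F_H$ and $F_{H'}$ into $F_{H\cap H'}$. Therefore
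\[
 \E_{\Q_0}L_\cG L_{\cG'}\le\Lambda^{3|H'\cap H^+|}\,\Phi(H\cap H').
\]
Put $q_1=\Lambda^3q$, which tends to zero. We average over $\cG'$ by summing over the values of $H'\cap H$ and $H'\cap(H^+\setminus H)$. Since $|H^+\setminus H|\le4|H|$, \eqref{spread} gives
\begin{equation}\label{two}
 \E_{\Q_0}L_\cG L\le(1+q_1)^{4|H|}\sum_{B\subset H}q_1^{|B|}\Phi(B)
 \le(1+5q_1)^{|H|}\sum_{B\subset H}q_1^{|B|}\Phi(B).
\end{equation}

\medskip\noindent\emph{Step 3. The moment of order $1/k$.}
Apply Jensen's inequality for fixed $\cG$, then \eqref{two} and the subadditivity of $t\mapsto t^{1/k}$. We get
\[
 \E_{\Q_1}L^{1/k}\le\E_\cG\big(\E_{\Q_0}L_\cG L\big)^{1/k}
 \le\sum_{B\ \mathrm{proper}}\big(q_1^{|B|}\Phi(B)\big)^{1/k}\,\E_\cG(1+5q_1)^{|H|}\one_{\{B\subset H\}} .
\]
Expand $(1+5q_1)^{|H\setminus B|}$ as a sum over the subsets of $H\setminus B$ and use \eqref{spread} again. This bounds the last expectation by $(2q)^{|B|}\exp(5N\ell qq_1)$.

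We have $N\ell qq_1=n^{2\kappa_1-1-a-z+o(1)}$. This tends to zero, because \eqref{hidecond} implies $4\kappa_1<2+a+z$. Thus
\begin{equation}\label{frac}
 \E_{\Q_1}L^{1/k}\le2\sum_{B\ \mathrm{proper}}\big(2q\,q_1^{1/k}\big)^{|B|}\,\Phi(B)^{1/k}.
\end{equation}

\medskip\noindent\emph{Step 4. The bound for $\Phi$.}
Let a nonempty proper set $B$ have the phases $j_1<\dots<j_m$, and put $j_0=0$. Let $\sigma_t^2$ be the conditional variance of $\bar Z_{j_t}$ given $\bar Z_O$ and $\bar Z_{j_1},\dots,\bar Z_{j_{t-1}}$. Then $f_B\le\prod_t(2\pi\sigma_t^2)^{-1/2}$. Moreover, $p/\mu\le v_i'\le p\Lambda$ for $i\in B$, and $p^{-1}\sum_{i\in B}\bar Z_i^2\le\|Z\|^2$. Hence
\[
 \Phi(B)=\E\,\frac{f_B(\bar Z_B\mid\bar Z_O)}{\prod_{i\in B}\varphi_{v_i'}(\bar Z_i)}
 \le\E\,e^{\mu\|Z\|^2/2}\prod_{t=1}^m\frac{\sqrt{p\Lambda}}{\sigma_t}
 \le\prod_{t=1}^m\frac{2\sqrt{p\Lambda}}{\sigma_t},
\]
where the expectations are over $Z$. In the last step we used the Gaussian bound $\E e^{\mu\|Z\|^2/2}\le(1-\mu\E\|Z\|^2)^{-1/2}$ and Lemma~\ref{le:mask}(i).

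Let $\cO$ consist of $0$, $p\ell+1$ and those phases of cells of $O$ that are at most $p\ell$. Every phase that appears in the conditioning for $\sigma_t$ is at circular distance at least $\min(j_t-j_{t-1},\dist(j_t,\cO))$ from $j_t$. So Lemma~\ref{le:mask}(ii) yields
\[
 \sigma_t^{-1/k}\le CA^{-1/k}p\,\Big(\frac1{j_t-j_{t-1}}+\chi_{j_t}\Big),\qquad
 \chi_j=\frac1{\dist(j,\cO)}+\frac1{p\Delta}.
\]
We put $\chi_j=0$ if $j\in\cO$ or $j>p\ell$. Then $\sum_j\chi_j\le2(M+2)(1+\ln p)+d$.

There are $n$ cells of each phase. Therefore the sum in \eqref{frac} is at most the sum in Lemma~\ref{le:sum}, with
\[
 \upsilon=C\,np\,q\,\big(q_1\sqrt{p\Lambda}/A\big)^{1/k},\qquad
 \upsilon^k=n^{(k+1)\kappa_1-1-a/2-z/2+o(1)} .
\]
By \eqref{hidecond}, $\upsilon$ is bounded by a negative power of $n$. So Lemma~\ref{le:sum} gives
\begin{equation}\label{renyi}
 \ln\E_{\Q_1}L^{1/k}\le\ln4+o(1)\,(M+d),
\end{equation}
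where the $o(1)$ does not depend on $\cT'$.

\medskip\noindent\emph{Step 5. Conclusion.}
By \eqref{DV} with $F=k^{-1}\ln L$,
\begin{equation}\label{tri}
 \K(\Q,\Q_0)=\K(\Q,\Q_1)+\E_\Q\ln L\le(k+1)\,\K(\Q,\Q_1)+k\ln\E_{\Q_1}L^{1/k}.
\end{equation}
Given $\cG$ and $Z$, the laws $\Q$ and $\Q_1$ differ only by the shifts $\bar Z_i$ in the nonempty cells. Now we average over $\cT'$. Convexity of $\K$, Proposition~\ref{pr:counts}(iii), Lemma~\ref{le:mask}(i) and \eqref{scales} give
\[
 \E\,\K(\Q,\Q_1)\le\frac1{2p}\sum_{i=1}^N\E\frac{\mu}{\max(\nu_i,1)}\,\E\bar Z_i^2\le n\,\E\|Z\|^2=o(d).
\]
Combining this with \eqref{M}, \eqref{renyi} and \eqref{tri} proves the proposition. \qed

\subsection{Proof of Proposition~\ref{pr:bayes}}

Under \eqref{hidecond} we use $\cT'$, $Z$, $O$ and $M$ as above. Otherwise $x>\kappa_1$. In that case we insert no points and take $Z=0$, so that $\cT'=\cT$ and $\Q=\Q_0$. Then $M$ counts all empty cells with phase at most $p\ell$, and Proposition~\ref{pr:few} again gives \eqref{M}. In both cases $\P(\Omega')\to1$ and $\E\,\K(\Q,\Q_0)\one_{\Omega'}=o(d)$.

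Take the random signal $S=\Theta+Z$, with $\Theta$ independent of everything else. By Chebyshev's inequality and Lemma~\ref{le:mask}(i), there is a constant $K$ such that the event
\[
 \mathcal E=\{S\in W^k_r,\ \|S\|\le K\Delta^k\}
\]
has probability tending to one. Moreover, $\E\|S\|^4\le C\Delta^{4k}$ and $\E\|Z\|^2=o(\Delta^{2k})$. Given an estimator $\check S$, let $\check S'$ be its projection on the ball $\{\|f\|\le K\Delta^k\}$, and put $\mathcal L=\|\check S'-\Theta\|^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{red}
 \sup_{f\in W^k_r}\cR_n(\check S,f)\ge\E\|\check S'-S\|^2\one_{\mathcal E}=\E\mathcal L-o(\Delta^{2k}),
\end{equation}
uniformly in $\check S$. The data are $X_i=\bar\Theta_i+\Xi_i$, where $\Xi$ has the law $\Q$ given $\cT'$.

Suppose for the moment that $\Xi$ has the law $\Q_0$ instead. Given $\cT'$, $Z$ and $X$, the vector $(\theta_l)$ is then Gaussian, with a covariance matrix $\Gamma$ that depends only on $\cT'$. The cells outside $O$ alone would give the covariance matrix
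\[
 \Gamma_0=\big(\mathrm{diag}(1/s_l)+\mathcal I\big)^{-1},\qquad
 \mathcal I_{ll'}=\sum_{i\notin O}\bar e_{l,i}\,\bar e_{l',i}/v_i' .
\]
The cells of $O$ give the exact values of at most $M$ linear forms. Hence $0\le\Gamma\le\Gamma_0\le\mathrm{diag}(s_l)$, and $\Gamma_0-\Gamma$ has rank at most $M$. It follows that $\tr\Gamma\le C\Delta^{2k}$, $\tr\Gamma^2\le C\Delta^{4k}/d$, and
\[
 \tr\Gamma\ge\sum_l\frac1{1/s_l+\mathcal I_{ll}}-M\max_ls_l .
\]
For $i\notin O$ we have $\nu_i'\ge\max(\nu_i,1)$. So Proposition~\ref{pr:counts}(iii) gives $\E\,\mathcal I_{ll}\le(1+o(1))n$, uniformly in $l$. By Jensen's inequality and \eqref{M},
\begin{equation}\label{trace}
 \E\,\one_{\Omega'}\tr\Gamma\ge\sum_l\frac{s_l}{1+ns_l}-o(\Delta^{2k}).
\end{equation}

By Bessel's inequality, $\mathcal L$ is at least the squared distance from $(\theta_l)$ to a function of the data. A Gaussian integration therefore shows that, under $\Q_0$ and for every $t>0$, the conditional mean of $e^{-t\mathcal L}$ given $\cT'$ is at most
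\[
 \det(I+2t\Gamma)^{-1/2}\le\exp(-t\tr\Gamma+t^2\tr\Gamma^2).
\]
Apply \eqref{DV} to the two conditional laws of $(\Theta,\Xi)$, with $F=-t\mathcal L$. In the true model we obtain
\[
 \E(\mathcal L\mid\cT')\ge\tr\Gamma-t\tr\Gamma^2-\K(\Q,\Q_0)/t .
\]
Take $t=\ve d/\Delta^{2k}$ and integrate over $\Omega'$. The last two terms contribute at most $(C\ve+o(1))\Delta^{2k}$. Since $\ve>0$ is arbitrary, \eqref{red} and \eqref{trace} finish the proof. \qed

\subsection{Proof of Proposition~\ref{pr:pilot}}

Given the epochs, $\wt X-\bar S$ is a centred Gaussian step function. Its scalar product with a function $f$ has variance $(np)^{-1}\sum_j\rho_j\bar f_j^{\,2}$. On the event of Proposition~\ref{pr:counts}(ii) this is at most $(1+C/\mu)\|f\|^2/n$. For $f=\phi_l$ with $l\le2\sqrt n$, it equals $(1+o(1))/n$ uniformly in $l$, because then $|\bar f|\le\sqrt2$ and $\|f-\bar f\|\le Cl/p$. Also $\|S-\bar S\|\le\sqrt r/p\le n^{-2/3}$.

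Let $\theta_l$ be the Fourier coefficients of $S$. For a group $G=G_s$, let $\theta_G$ and $\eta_G$ be the vectors of the $\theta_l$ and of the $\wh\theta_l-\theta_l$, $l\in G$. Put $B=|\theta_G|^2$ and $v=|G|/n$. We have $|G|\ge\Lambda/\ln n$ and $1/\mu=o(\ve_n)$. So Gaussian concentration gives, w.o.p.\ and uniformly over the groups in \eqref{pilot},
\[
 (1-o(1))v\le|\eta_G|^2\le(1+\ve_n)v,\qquad |(\theta_G,\eta_G)|\le o(1)\sqrt{Bv}.
\]
In the same way, the first $m_0$ coefficients contribute at most $2m_0/n$ to the loss w.o.p.

Let $1-t$ be the weight of $G$ in \eqref{pilot}. Since $|\theta_G+\eta_G|^2=(1+o(1))(B+v)$, we have $t=(1+o(1))v/(B+v)$. So the loss on $G$ is
\begin{equation}\label{loss}
 |(1-t)\eta_G-t\theta_G|^2=\frac{Bv}{B+v}+o(v).
\end{equation}
Moreover, the estimate on $G$ has norm at most $2\big(|\theta_G+\eta_G|-\sqrt{(1+\ve_n)v}\big)_+\le2\sqrt B$. So the loss on $G$ is also at most $9B$.

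Fix $K>1$, and note that $\alpha_l\ge(\pi m_s)^{2k}$ on $G_s$. The groups with $m_s>K\omega_n$, including those omitted from \eqref{pilot}, contribute at most $9r(\pi K\omega_n)^{-2k}$. For the others we use \eqref{loss} and the inequality $Bv/(B+v)\le t_s^2B+(1-t_s)^2v$, with $t_s=\min\{1,(m_s/\omega_n)^k\}$. Their contribution is at most
\[
 r(\pi\omega_n)^{-2k}+\frac{\omega_n}n\Big(\int_0^1(1-t^k)^2dt+o(1)\Big)=\Big(\frac k{k+1}+o(1)\Big)\frac{\omega_n}n .
\]
Take $K$ large and use \eqref{omega}. \qed

\subsection{Proof of Proposition~\ref{pr:diam}}

\noindent\emph{Step 1. The signal is admissible w.o.p.}
Condition on the epochs and assume that $\max_i\nu_i\le\Lambda$. The residuals of $S$ vanish in the empty cells. In the other cells they are independent centred Gaussian variables, with variances at most $p\Lambda$ and densities at most $\frac12\sqrt{\Lambda/p}$. So (T4) holds almost surely. For the other tests it suffices to consider one of the at most $p^2$ blocks $J$.

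The sum in (T1) has variance at most $N^2\Lambda|J|/n$. So (T1) fails with probability at most $2e^{-\Lambda/2}$.

For (T2), fix a set $I$ of $m=\lfloor\Lambda\rfloor+1$ nonempty cells $i\in J$. There are a set $I_0\subset I$ with $|I_0|\le k_n$ and numbers $|c_{ii'}|\le1$ such that
\[
 P(j(i))=\sum_{i'\in I_0}c_{ii'}P(j(i')),\qquad i\in I,
\]
for all $P$ of degree less than $k_n$. Indeed, among the evaluation functionals $P\mapsto P(j(i))$ choose a basis of their span with maximal determinant, and apply Cramer's rule. Suppose that all residuals in $I$ are within $w_J$ of one polynomial. Then each $R_i$ with $i\in I\setminus I_0$ is within $(k_n+1)w_J$ of $\sum_{i'}c_{ii'}R_{i'}$. Since
\[
 (k_n+1)\,w_J\sqrt{\Lambda/p}\le(N|J|)^{-1},
\]
this has probability at most $(N|J|)^{k_n-m}$. There are at most $(N|J|)^m/m!$ sets $I$. So (T2) fails with probability at most $N^{k_n}/m!$.

In (T3), each cell $i$ satisfies the three conditions with probability at most $(N|J|)^{-1}$. These events are independent for cells of equal parity. So (T3) fails with probability at most $2/\lceil\Lambda/2\rceil!$.

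Since $r\le\Lambda$, it follows that $S\in\cC_k$ w.o.p.

\medskip\noindent\emph{Step 2. Local inequalities.}
By convexity it suffices to bound $h=S-f$ for admissible $f\in W^k_\Lambda$. The rest of the argument is deterministic. It takes place on the event of Step 1 and on events from Proposition~\ref{pr:many}. We have $h\in W^k_{4\Lambda}$, and (T1) gives
\begin{equation}\label{multi}
 \Big|\int_Jh\Big|\le2\Lambda\sqrt{|J|/n}\qquad\mbox{for all blocks }J.
\end{equation}
In an empty cell $i$ the residual of $f$ equals $\bar h_i$.

Call a block \emph{pinned} if $\bar h_j=0$ for at least $k$ of its phases. For $0<x<a$, an \emph{$x$-partition} is a partition of $(0,1]$ into blocks with lengths between $n^{-x}$ and $3n^{-x}$. Suppose that $M_x$ of its blocks are not pinned. Then Lemma~\ref{le:int} and \eqref{multi} give
\begin{equation}\label{basic}
 \|h\|^2\le C\Lambda^2\big(n^{-2kx}+M_x/n\big).
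\end{equation}
Since $M_x\le n^x$, this settles the case $\gamma=1/(2k+1)$. From now on $\gamma>1/(2k+1)$.

\medskip\noindent\emph{Step 3. The case $\gamma=\min(a,\kappa_3)$.}
By (T4), $\bar h_j=0$ at each phase of type 3. Hence Proposition~\ref{pr:many} gives $M_x=0$ for any fixed $x<\gamma$, and \eqref{basic} gives the claim.

\medskip\noindent\emph{Step 4. The case $\gamma=\min(a,\kappa_2)$.}
Let $1/(2k+1)<x<\gamma$. For $t$ in a block $J$ we have $|h(t)|\le|J|^{-1}|\int_Jh|+|J|^{1/2}\|h'\|$. Taking $|J|$ of order $n^{-1/2}$ and using \eqref{multi}, we get $\sup|h|\le\Lambda^2n^{-1/4}$. Next,
\[
 |\bar h_{i+1}-\bar h_i|\le\|h'\|\,p^{-1/2}\quad\mbox{if }k=1,\qquad
 |\bar h_{i+1}-\bar h_i|\le\|h''\|\,p^{-1}\quad\mbox{if }k\ge2 .
\]
In the first case $a/2+x>5/12+1/3=3/4$, and in the second $a>3/4$. So, in a block of an $x$-partition, any two adjacent empty cells satisfy the last two inequalities of (T3).

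By Proposition~\ref{pr:many}, the block contains at least $3\Lambda$ such pairs with disjoint phases. By (T3), all but $\Lambda$ of them contain a zero residual. Thus $M_x=0$, and \eqref{basic} gives the claim.

\medskip\noindent\emph{Step 5. The remaining case.}
Now $b>0$ and $\kappa_3<a$. Since $\kappa_3=2\kappa_1-a$, we have $\kappa_1<a$. Since $b>0$, we have $\kappa_1>1/(k+1)\ge1/(2k)$. Together with $b\le\kappa_1$, this gives $(1+b)/(2k+1)<\kappa_1$. Therefore
\[
 \gamma=\max\big\{b,\ (1+b)/(2k+1)\big\}.
\]

Take a small $\delta>0$ and an $x$-partition with $x=\kappa_1-\delta$. On a block $J$, the function $h$ differs from a polynomial of degree less than $k$ by at most
\[
 \Big(|J|^{2k-1}\int_J(h^{(k)})^2\Big)^{1/2}.
\]
The averages of that polynomial over the phases form a polynomial in the phase. So, if this bound is at most $w_J$, test (T2) shows that at most $\Lambda$ empty cells of $J$ have nonzero residuals. In that case $J$ is pinned, by Proposition~\ref{pr:many} with $s=1$.

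Consequently every block that is not pinned satisfies
\[
 |J|\le\Lambda^2n^2p\,|J|^{2k+2}\int_J(h^{(k)})^2 .
\]
The total length of these blocks is thus at most $n^{2+a-(2k+2)x+o(1)}$. By \eqref{b}, this is $o(n^{-b'})$ with $b'=b-(2k+3)\delta$.

Now let $0<z<x$. A block of a $z$-partition that is not pinned contains no pinned block of the $x$-partition. So at least half of it is covered by unpinned blocks of the $x$-partition. Hence $M_z=o(n^{z-b'})$.

For small $\delta$, both $z=b'$ and $z=(1+b')/(2k+1)$ lie in $(0,x)$. In the first case $M_z=0$. In the second, $M_z/n\le n^{-2kz}$. In both cases \eqref{basic} gives $\|h\|^2\le n^{-2kz+o(1)}$. Taking $\delta$ small finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:up} and of the upper bound in Theorem~\ref{th:rate}}

Work on the events of Propositions~\ref{pr:pilot} and~\ref{pr:diam}. For $m\le k$ the convex set $\cC_m$ contains $S$. So both $\|f_m-S\|$ and $\|f_m-f_{m-1}\|$ are at most $\|f_{m-1}-S\|$. By induction, the first $k$ steps satisfy \eqref{accept}, and $\|f_k-S\|\le\|\wt S-S\|$.

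All later accepted points lie in $\cC_k$. Hence $\|\wh S_*-S\|^2\le n^{-2k\gamma+\ve}$. Furthermore, by \eqref{accept},
\[
 \|\wh S_*-S\|\le\|\wt S-S\|+k_n\Lambda\,n^{-(k+1)/(2k+3)}\le\big(\sqrt{r_k^*+\ve}+o(1)\big)\,n^{-k/(2k+1)} .
\]
Outside these events the loss is at most $4\Lambda$, so their complement contributes less than any power of $n$ to the risk. Since $\ve$ is arbitrary, both bounds follow. \qed

\subsection{Proof of the lower bound in Theorem~\ref{th:rate}}

For a small fixed $\ve>0$, the functions $\pm\ve p^{-k}\sin2\pi pt$ belong to $W^k_r$ and give the same law to the data. So $\cR_n^*(k,r)\ge\ve^2p^{-2k}/2$, which settles the case $\gamma=a$.

Otherwise take any $x\in(\gamma,a)$, and put
\[
 z=\min\{x,\ (2k+1)x-1\},\qquad \ell=\lceil p\,n^{-z}\ln n\rceil/p .
\]
By \eqref{gamma}, $z>b\ge0$ and $x>\max(\kappa_2,\kappa_3)$. Also $d\ge\max(1,n\Delta^{2k})\ln n$, so \eqref{scales} holds. If $x\le\kappa_1$, then $b<\kappa_1$, and \eqref{b} gives $b\ge(2k+2)\kappa_1-2-a$. Hence either $x>\kappa_1$ or \eqref{hidecond} holds.

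Let $e$ be a smooth function with support in $(0,1)$ and $\|e\|=1$. For $1\le l\le\lfloor d\rfloor$ put $e_l(t)=\Delta^{-1/2}e(t/\Delta-l+1)$ on $[0,1]$, and $s_l=\ve\Delta^{2k}/d$. Then
\[
 \sum_{i=0}^k\|\Theta^{(i)}\|^2\le C\Delta^{-2k}\sum_l\theta_l^2,
\]
and the right-hand side tends to $C\ve$ in probability. So Proposition~\ref{pr:bayes} applies if $\ve$ is small. Since $ns_l\le1$, it gives $\cR_n^*(k,r)\ge\ve n^{-2kx}/3$. Finally, let $x$ decrease to $\gamma$. \qed

\subsection{Proof of Theorem~\ref{th:low}}

Take $x=1/(2k+1)$, $z=0$ and $\ell=1$. Then $d=n\Delta^{2k}=n^{1/(2k+1)}$, so \eqref{scales} holds, and \eqref{hidecond} is exactly \eqref{sub}. For $0<\ve<1$ and $1\le l<\omega_n$ put
\[
 e_l=\phi_l,\qquad s_l=\frac{1-\ve}n\,\min\big\{(\omega_n/l)^k-1,\ 1/\ve\big\}.
\]
By \eqref{omega},
\[
 \E\sum_l\alpha_l\theta_l^2\le(1-\ve+o(1))\,\frac{\pi^{2k}\omega_n^{2k+1}}n\int_0^1(t^k-t^{2k})\,dt=(1-\ve+o(1))\,r .
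\]
The variance of this sum is $O(1/d)$. So Proposition~\ref{pr:bayes} applies with $r'=(1-\ve/2)r$.

As $n\to\infty$ and then $\ve\to0$, the Riemann sums $\omega_n^{-1}\sum_lns_l/(1+ns_l)$ converge to $\int_0^1(1-t^k)\,dt=k/(k+1)$. The theorem now follows from \eqref{omega}. \qed

\appendix
\section{Appendix}

\subsection{Interpolation inequalities}

\begin{lemma}\label{le:int}
Let $J$ be a block, let $h^{(k-1)}$ be absolutely continuous, and put $E_J=|J|^{2k}\int_J(h^{(k)})^2$.

\emph{(i)} If $\bar h_j=0$ for $k$ phases of $J$, then $\int_Jh^2\le E_J$.

\emph{(ii)} If $J$ has at least $2k$ phases and $|\int_{J'}h|\le\sigma\sqrt{|J'|}$ for all blocks $J'\subset J$, then $\int_Jh^2\le C(E_J+\sigma^2)$, where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
(i) The function $h$ has $k$ distinct zeros in $J$. By Rolle's theorem, each $h^{(i)}$ with $i<k$ vanishes somewhere in $J$. So $\int_J(h^{(i)})^2\le|J|^2\int_J(h^{(i+1)})^2$, and we iterate.

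(ii) Cut $J$ into $2k$ blocks of length at least $|J|/(4k)$. In every second block choose a point where $h$ equals its mean over that block. This gives $k$ points, at mutual distances at least $|J|/(4k)$, at which $|h|\le C\sigma|J|^{-1/2}$. The polynomial $P$ of degree less than $k$ that interpolates $h$ at these points satisfies $\int_JP^2\le C\sigma^2$. The argument of (i) applies to $h-P$.
\end{proof}

\subsection{Properties of the function $Z$}

\begin{lemma}\label{le:mask}
Assume \eqref{scales}, and let $Z$ be defined by \eqref{mask}.

\emph{(i)} $\E\sum_{i=0}^k\|Z^{(i)}\|^2\le C/\ln n$ and $\E\|Z\|^2\le C\Delta^{2k}/\ln^2n$.

\emph{(ii)} Let $1\le j\le p\ell$ and $m'\ge1$. Given the values of $\bar Z$ at any set of phases whose circular distance from $j$ is at least $m'$, the conditional variance of $\bar Z_j$ is at least $C^{-1}A^2\min(m'/p,\Delta)^{2k}$.
\end{lemma}

\begin{proof}
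(i) Level $m$ has at most $C\ell/\delta_m$ terms, and $\|\psi_{m,l}^{(i)}\|^2\le C\delta_m^{1-2i}$. Therefore $\E\|Z^{(i)}\|^2\le CA^2\ell\sum_m\delta_m^{2k-2i}$. There are $O(\ln n)$ levels, and the $\delta_m\le\Delta$ form a geometric progression. Both bounds follow.

(ii) Let $m$ be the largest dyadic integer not exceeding $\min(m',p\Delta)$. Choose $l$ such that $l\delta_m$ is within $\delta_m/2$ of the midpoint $t_j=(j-1/2)/p$. The function $\psi_{m,l}$ equals one within distance $\delta_m/2$ of $t_j$, so its average over phase $j$ is at least $1/8$. It vanishes at distances from $t_j$ larger than $5\delta_m/2$, and $5\delta_m/2<(m-1/2)/p$. So it vanishes on all the conditioning phases.

The conditioning variables are thus functions of the coefficients other than $\zeta_{m,l}$. Given all those coefficients, the variance of $\bar Z_j$ is still at least $(A\delta_m^k/8)^2$.
\end{proof}

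\subsection{A summation lemma}

\begin{lemma}\label{le:sum}
Let $\chi_1,\dots,\chi_p\ge0$ and $0<\upsilon(1+\ln p)\le1/2$. Then
\[
 \sum_{m\ge0}\ \sum_{0=j_0<j_1<\dots<j_m\le p}\ \prod_{t=1}^m\upsilon\Big(\frac1{j_t-j_{t-1}}+\chi_{j_t}\Big)\le2\exp\Big(2\upsilon\sum_j\chi_j\Big).
\]
\end{lemma}

\begin{proof}
Expand the product, and mark the points $j_t$ at which the term $\chi_{j_t}$ is chosen. A term with $s$ marked points is determined by the set of these points and by $s+1$ finite strings of increments. One string follows $j_0$, and one follows each marked point. The total weight of all strings of increments from $\{1,\dots,p\}$ is at most $\sum_{i\ge0}(\upsilon(1+\ln p))^i\le2$. The total weight of all sets of $s$ marked points is at most $(\upsilon\sum_j\chi_j)^s/s!$. Multiplying by $2^{s+1}$ and summing over $s$ gives the bound.
\end{proof}

\end{document}
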